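\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\renewcommand{\vec}{\bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the hardness of computing near-optimal reduced bases\\ for parametric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how close an efficiently computed reduced basis can come to the Kolmogorov width $d_n$ of a parametric linear system. The coefficient matrix is $\sum_i\sigma_iA_i$, where the $A_i$ are positive semidefinite, $\vec\sigma\in[1,\kappa]^s$, $\kappa\ge2$ is an integer, and $s$ is part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial time method guarantees the worst-case error $d_n^{\,\theta}$ for any fixed $\theta>0$. This holds even if the method has full access to the matrices and may lose polynomial factors in $n$ and $s$, both in the dimension and in the error. If satisfiability has no randomised quasi-polynomial algorithm, the same is true for $\theta=\kappa^{-1/2}(\log s)^{\beta-1}$, for every $\beta\in(0,1)$ and $\kappa$ at most polylogarithmic in $s$. This is nearly sharp, as a randomly constructed $n$-dimensional subspace of a compound Krylov subspace attains $\theta=c\,\kappa^{-1/2}(\log s)^{-1}$. The hard instances are finite element discretisations of scalar diffusion problems with $s$ materials on specially constructed three-dimensional domains.
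\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_s\in\R^{N\times N}$ be symmetric positive semidefinite matrices with $\sum_iA_i=I$, let $\vec b\in\R^N$ be a unit vector, and let $S=[1,\kappa]^s$ for an integer $\kappa\ge2$. We consider the problem: find $\vec x(\vec\sigma)\in\R^N$ satisfying
\begin{equation}\label{eq:sys}
A(\vec\sigma)\vec x(\vec\sigma)=\vec b,\qquad A(\vec\sigma)=\sum_{i=1}^s\sigma_iA_i,
\end{equation}
for many $\vec\sigma\in S$. Such systems arise, after preconditioning, when the finite element method (FEM) is applied to diffusion in a body made of $s$ materials. A reduced basis method treats them in two stages:
\begin{enumerate}
\item \textbf{Off-line stage:} Find a subspace $V\subset\R^N$ of small dimension.
\item \textbf{On-line stage:} For each required $\vec\sigma$, solve the Galerkin projection of \eqref{eq:sys} to $V$.
\end{enumerate}
The worst-case error of $V$, and its least possible value, the \emph{Kolmogorov width}, are
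\[
E(V)=\max_{\vec\sigma\in S}\dist(\vec x(\vec\sigma),V)\qquad\text{and}\qquad d_n=\min_{\dim V\le n}E(V).
\]
This work asks how close to $d_n$ an off-line stage can come if its cost is polynomial in $s$.

There are three main approaches to the off-line stage. The weak greedy method selects snapshots $\vec x(\vec\sigma)$ that maximise the current error up to a factor $\gamma\le1$. After $2n$ steps its error is at most $\gamma^{-1}\sqrt{2d_n}$, see \cite{BCDDPW,DPW}, but each step is a global search over $S$. The second approach replaces $S$ by a random training set. It is analysed in \cite{CDDN} under a sparse polynomial approximation assumption, which is not available uniformly in $s$ when all parameters are equally important. The third approach works directly with the matrices $A_i$ and builds $V$ from Neumann series or Krylov subspaces \cite{AH,BC,LZZ}.

Our starting point is the compound Krylov (CK) method of Autio and Hannukainen \cite{AH}. The subspace $CK_j$ is spanned by the vectors $A_{i_1}\cdots A_{i_k}\vec b$ with $k<j$, and it is compressed by truncated singular value decompositions. The method needs no search over $S$ and has an error estimate valid on all of $S$. The estimate asks for an order $j$ of size $\sqrt\kappa\log(1/tol)$, and it multiplies the $k$th truncation error by $\|\vec\sigma\|_2^k\ge s^{k/2}$. In effect, the truncation has to keep about $\sqrt\kappa\log s$ times as many digits as are wanted in the result. We show that, when accuracy is compared with the width, nearly this loss is forced on every efficient method.

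Suppose that a method is given $n$ and $\eps$ with $d_n\le\eps$, and has to return a subspace satisfying
\begin{equation}\label{eq:goal}
\dim V\le (ns)^a\qquad\text{and}\qquad E(V)\le(ns)^a\eps^{\theta},
\end{equation}
where $a$ is an arbitrarily large constant. Our results are the following.
\begin{enumerate}
\item For fixed $\kappa$ and $\theta>0$, no randomised polynomial time method achieves \eqref{eq:goal} unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:main}). Under the same assumption, the weak greedy method has no polynomial time implementation (Corollary~\ref{cor:greedy}). It is also NP-hard to estimate $d_n$ up to a fixed power (Theorem~\ref{thm:width}).
\item Let $\kappa$ be at most polylogarithmic in $s$ and $\beta\in(0,1)$. No such method achieves \eqref{eq:goal} with $\theta=1/(\sqrt\kappa\,(\log s)^{1-\beta})$, unless satisfiability has a randomised quasi-polynomial algorithm (Theorem~\ref{thm:main}).
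\item For every system \eqref{eq:sys}, the exponent $\theta=1/(102\sqrt\kappa\log(6es))$ is attained with high probability by an $n$-dimensional subspace of $CK_j$. It is computed with $O(n\log(1/\eps))$ Conjugate Gradient (CG) steps (Theorem~\ref{thm:upper}).
\end{enumerate}
The lower bounds are the main contribution. The third result combines known techniques and shows that the second is sharp in $\kappa$, and sharp in $s$ up to the factor $(\log s)^\beta$. The lower bounds hold for FE matrices of scalar diffusion problems. They are worst-case statements: the domains are networks of thin tubes with mixed boundary conditions, and the materials are disconnected.

The obstruction is computational and not a lack of information, since the method knows all the matrices and $2n$ well chosen snapshots would suffice. NP-hardness is known for many questions on interval linear systems \cite{HHC} and for column subset selection \cite{IS}. These results do not exclude the very weak approximation in \eqref{eq:goal}. Indeed, for an explicitly listed set of vectors the greedy method attains $\theta=1/2$ in polynomial time.

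The remaining sections are arranged as follows. Section~\ref{sec:bg} contains the background. The hard problems are constructed in Section~\ref{sec:hard}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:comp} gives the nearly matching method, and Section~\ref{sec:con} lists open questions.

\section{Background}\label{sec:bg}

In this section, we relate $E(V)$ to the on-line error, specify the class of FE problems, and state the results that we need from complexity theory. We write $\vec 1=(1,\dots,1)$, and $\log$ is the natural logarithm.

\subsection{Subspace methods}
For $\vec\sigma\in S$ we have $I\preceq A(\vec\sigma)\preceq\kappa I$, so that $\|\vec x(\vec\sigma)\|\le1$. The Galerkin solution $\hat{\vec x}(\vec\sigma)\in V$ is the best approximation in the $A(\vec\sigma)$-norm. Hence
\[
E(V)\le\max_{\vec\sigma\in S}\|\vec x(\vec\sigma)-\hat{\vec x}(\vec\sigma)\|_{A(\vec\sigma)}\le\sqrt\kappa\,E(V),
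\]
and it is enough to study $E(V)$. The orthogonal projection to $V$ is denoted by $P_V$.

\subsection{Application in FEM}
\begin{definition}
A \emph{voxel problem} consists of a connected domain $\Omega\subset\R^3$ made of unit cubes with integer vertices, a partition of the cubes into materials $\Omega_1,\dots,\Omega_s$, a non-empty union $\Gamma_D$ of boundary faces, and a load $f$ that has a constant rational value on each cube. Let $V_{FE}$ be the space of continuous functions that are trilinear on each cube and vanish on $\Gamma_D$. The problem is: find $u_{\vec\sigma}\in V_{FE}$ satisfying
\[
a_{\vec\sigma}(u_{\vec\sigma},v):=\sum_{i=1}^s\sigma_i\int_{\Omega_i}\nabla u_{\vec\sigma}\cdot\nabla v=\int_\Omega fv\qquad\text{for all }v\in V_{FE}.
\]
We require that $u_{\vec1}\ne0$.
\end{definition}

Split preconditioning with the stiffness matrix of $a_{\vec1}$, as in \cite{AH}, and a scaling of the load give a system of the form \eqref{eq:sys}. Accordingly, we identify $\R^N$ with $V_{FE}$, normed by $\|\nabla v\|_{L^2(\Omega)}$, and $\vec x(\vec\sigma)$ with $u_{\vec\sigma}/\|\nabla u_{\vec1}\|_{L^2(\Omega)}$. An algorithm receives the list of all cubes with their data, and it returns a subspace as a list of rational nodal vectors.

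\subsection{Results from complexity theory}
A \emph{formula} is a Boolean formula in conjunctive normal form. The equality $\mathrm{NP}=\mathrm{RP}$ means that satisfiability of formulas can be decided in randomised polynomial time with one-sided error. A running time is \emph{quasi-polynomial} if it is $\exp((\log m)^{O(1)})$ for inputs of size $m$.

In a \emph{projection game}, a referee draws a pair of questions and sends one to each of two players, who cannot communicate. They win if the second answer equals a prescribed function of the first, which may depend on both questions. The \emph{value} is the largest winning probability. In the $k$-fold repetition, the referee sends $k$ independent pairs at once and all $k$ games must be won. We use three theorems.
\begin{itemize}
\item[(H)] (H\aa stad \cite{Has}) For each $\eta\in(0,1/6)$ there is a polynomial time map from formulas to linear systems over $\F_2$ with three unknowns per equation, with the following property. If the formula is satisfiable, some assignment violates at most a fraction $\eta$ of the equations. Otherwise, every assignment violates at least a fraction $1/2-\eta\ge1/3$.
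\item[(R)] (Rao \cite{Rao}; see \cite[Corollary 1.2]{DS}) If a projection game has value at most $1-\delta$, its $k$-fold repetition has value at most $(1-\delta^2/16)^k$.
\item[(VV)] (Valiant and Vazirani \cite{VV}) There is a randomised polynomial time map of formulas that preserves unsatisfiability. It turns a satisfiable formula of size $m$ into one with exactly one satisfying assignment with probability at least $c/m$, for a constant $c>0$.
\end{itemize}

\section{Hard parametric problems}\label{sec:hard}

The construction has four steps. First, a formula is turned into a system of parity checks. Second, the checks are turned into a \emph{filter}, a quadratic form that transmits a signal for some $\vec\sigma$ if the formula is satisfiable, and almost blocks it for every $\vec\sigma$ otherwise. Third, filters are arranged in a tree. If only one path of the tree transmits, then the width is small, but every accurate subspace reveals where that path ends. Finally, the tree is realised as a voxel problem.

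\subsection{Parity systems}
\begin{definition}
A \emph{parity system} is a finite list of \emph{checks} $r$, each consisting of three indices $i_1(r),i_2(r),i_3(r)$ and a sign $\epsilon_r$. A vector $\vec y$ of signs \emph{violates} $r$ if $\epsilon_ry_{i_1(r)}y_{i_2(r)}y_{i_3(r)}=-1$. The \emph{bias} of the system is the maximum of
\[
\bigl|\Ex_r\,\epsilon_r\,\phi_1(i_1(r))\,\phi_2(i_2(r))\,\phi_3(i_3(r))\bigr|
\]
over all functions $\phi_1,\phi_2,\phi_3$ with values in $[-1,1]$. Here $\Ex_r$ is the average over the checks.
\end{definition}

The next lemma is assembled from standard techniques: tensoring as in \cite{ABSS,KP}, parallel repetition, and a Hadamard code test as in \cite{HV}. We give the proof because we need this particular combination of parameters.

\begin{lemma}\label{lem:parity}
Fix $\gamma\in(0,1)$ and $p\ge1$. There is a constant $C$ such that, for all integers $L,m\ge2$, a formula of size at most $m$ can be transformed in time $\exp(CL^{1+\gamma}\log m)$ into a parity system with the following properties.
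\begin{enumerate}
\item[(i)] If the formula is satisfiable, some $\vec y$ violates at most a fraction $L^{-p}$ of the checks.
\item[(ii)] Otherwise, the bias is at most $4^{-L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j=\lceil(\gamma/7)\log L\rceil$ and $k=48\cdot144^jL$. Fix $\eta>0$ with $144\eta\le\min\{48^{-2},e^{-14(p+1)/\gamma}\}$. Then $(144\eta)^{j/2}$ is bounded both by $1/48$ and by $L^{-p-1}$, so that $k\eta^j\le L^{-p}$.

\emph{Tensoring.} Write the system given by (H) as $Hz=0$, where the coordinate $z_0$ is fixed to $1$. Each row of $H$ has at most four non-zero entries. Let $\nu(H)$ be the least fraction of non-zero entries of $Hz$ subject to $z_0=1$. We claim that $\nu(H\otimes H')=\nu(H)\nu(H')$, where the fixed coordinate of the product is $(0,0)$. Tensor products of minimisers give one inequality. For the other, let $Z$ be a matrix with $Z_{00}=1$. At least a fraction $\nu(H)$ of the rows of $HZ$ have zeroth entry $1$. In each corresponding row of $HZH'^T$, at least a fraction $\nu(H')$ of the entries are non-zero. Thus $\nu(H^{\otimes j})\le\eta^j$ in case (i) and $\nu(H^{\otimes j})\ge3^{-j}$ in case (ii).

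\emph{Repetition.} List the unknowns of each equation of $H^{\otimes j}$ in $4^j$ slots, so that each occurs at least once. The referee picks an equation and a slot uniformly. The first player receives the equation and answers with a solution of it. The second receives the unknown in the slot and answers with a value. They win if the two values of this unknown agree. In case (ii) the value of the game is at most $1-12^{-j}$. By (R), the $k$-fold repetition then has value at most $e^{-3L}\le16^{-L}$. In case (i) the repetition has value at least $1-k\eta^j\ge1-L^{-p}$.

\emph{Checks.} Let $(e,v)$ be a pair of questions in the repeated game. The admissible answers to $e$ form an affine space, which we parametrise by an affine surjection from $\F_2^D$, where $D=4^jk$. If the first player answers $g\in\F_2^D$, the winning second answer is $\pi(g)=\Pi g+c\in\F_2^k$, where $\Pi$ and $c$ depend on $(e,v)$. For each choice of the referee and each $\xi\in\F_2^D$, $\zeta\in\F_2^k$, we include the check with indices
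\[
(e,\xi),\qquad(e,\xi+\Pi^T\zeta),\qquad(v,\zeta)
\]
and sign $(-1)^{c\cdot\zeta}$. The logarithm of the number of checks is $O(k(j\log m+4^j))=O(576^jjL\log m)$. Since $\log576<7$, this is $O(L^{1+\gamma}\log m)$.

Given strategies $g_e$ and $h_v$ of the players, put $y_{(e,\xi)}=(-1)^{g_e\cdot\xi}$ and $y_{(v,\zeta)}=(-1)^{h_v\cdot\zeta}$. No check belonging to a pair with $h_v=\pi(g_e)$ is violated. This proves (i).

For (ii), fix $(e,v)$ and let $\hat\phi_1,\hat\phi_2,\hat\phi_3$ be the Walsh coefficients of $\phi_1(e,\cdot)$, $\phi_2(e,\cdot)$ and $\phi_3(v,\cdot)$. The average over $\xi$ and $\zeta$ in the definition of the bias equals $\sum_g\hat\phi_1(g)\hat\phi_2(g)\hat\phi_3(\pi(g))$. By the Cauchy--Schwarz inequality and Parseval's identity, its square is at most
\[
\sum_g\hat\phi_1(g)^2\,\hat\phi_3(\pi(g))^2 .
\]
The numbers $\hat\phi_1^2$ depend only on $e$, the numbers $\hat\phi_3^2$ depend only on $v$, and both families sum to at most one. They are therefore dominated by randomised strategies of the two players, and the average of the last display over $(e,v)$ is at most $16^{-L}$. Jensen's inequality completes the proof.
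\end{proof}

\subsection{Filters}
The building block is a quadratic form in two real variables that depends on a \emph{pair} of parameters $\sigma^\pm\in[1,\kappa]$. We call it a \emph{cell}:
\begin{equation}\label{eq:cell}
c(u,v)=\tfrac14\bigl[\sigma^+(u-v)^2+\sigma^-(u+v)^2\bigr]=\alpha(u^2+v^2)-2\tau uv,
\end{equation}
where $\alpha=(\sigma^++\sigma^-)/4$ and $\tau=(\sigma^+-\sigma^-)/4$. Exchanging $\sigma^+$ and $\sigma^-$ has the same effect as changing the sign of $v$. A chain of cells with pairs $(\kappa,1)$ gives a tridiagonal matrix of the type used in lower bounds for gradient methods \cite{Nes}. This is the source of the factor $\sqrt\kappa$.

\begin{definition}
A \emph{two-port} is a quadratic form $Q_{\vec\sigma}(u,w,v)$ in two scalars $u,v$ and a vector $w$ of internal variables, with the following properties. It is a positive combination of cells whose arguments are these variables or their negatives, and
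\[
Q_{\vec1}(u,w,v)=\tfrac12u^2+|w|^2+\tfrac12v^2,
\]
where $|w|^2$ is a positively weighted sum of squares. Its \emph{effective form} is $\min_wQ_{\vec\sigma}=\alpha u^2-2\tau uv+\alpha'v^2$, and $\tau$ is its \emph{coupling}.
\end{definition}

A cell is a two-port. Since $Q_{\vec1}\le Q_{\vec\sigma}\le\kappa Q_{\vec1}$, every effective form lies between $\frac12(u^2+v^2)$ and $\frac\kappa2(u^2+v^2)$. Two-ports are connected \emph{in series} by identifying the variable $v$ of each with the variable $u$ of the next, adding the forms, and making the shared variables internal. The result is again a two-port. Below, $\mathcal T_K$ and $\mathcal U_K$ are the Chebyshev polynomials of the first and second kind.

\begin{lemma}\label{lem:series}
Connect $K$ two-ports with effective forms $\alpha_ku^2-2\tau_kuv+\alpha_k'v^2$ in series. Let $G$ be the symmetric tridiagonal matrix of order $K-1$ with diagonal entries $\alpha_k'+\alpha_{k+1}$ and off-diagonal entries $-\tau_2,\dots,-\tau_{K-1}$. Then $I\preceq G\preceq\kappa I$, and the coupling of the series is $\tau_1\cdots\tau_K/\det G$. If all effective forms equal $\tau(\lambda u^2-2uv+\lambda v^2)$ with $\tau>0$, then the effective form of the series is
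\[
\frac{\tau}{\mathcal U_{K-1}(\lambda)}\bigl(\mathcal T_K(\lambda)u^2-2uv+\mathcal T_K(\lambda)v^2\bigr).
\]
\end{lemma}
\begin{proof}
The case $K=1$ is trivial, with $\det G=1$. Otherwise, eliminate the internal variables of each two-port. Then $G$ is the block belonging to the shared variables, and its bounds follow from those of the effective forms. Taking the Schur complement gives the coupling $\tau_1\tau_K(G^{-1})_{1,K-1}=\tau_1\cdots\tau_K/\det G$. In the last case $\det G=\tau^{K-1}\mathcal U_{K-1}(\lambda)$, and the coefficient of $u^2$ is $\tau(\lambda-\mathcal U_{K-2}(\lambda)/\mathcal U_{K-1}(\lambda))=\tau\mathcal T_K(\lambda)/\mathcal U_{K-1}(\lambda)$.
\end{proof}

\begin{definition}
Given a parity system with $R$ checks, assign a pair of parameters to each index $i$ and denote the corresponding cell by $c_i$. The \emph{gate} of the system is the two-port
\[
\Ex_r\bigl[c_{i_1(r)}(u,w_{r1})+c_{i_2(r)}(w_{r1},w_{r2})+c_{i_3(r)}(w_{r2},\epsilon_rv)\bigr].
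\]
The \emph{filter of length $K$} consists of $K$ copies of the gate in series, all with the same parameters, followed by one cell with a separate pair of parameters, called the \emph{sign cell}. It has $K(2R+1)$ internal variables.
\end{definition}

\begin{lemma}\label{lem:filter}
Let $\tau(\vec\sigma)$ be the coupling of the filter of length $K$.
\begin{enumerate}
\item[(i)] If some $\vec y$ violates at most a fraction $1/(4\kappa)$ of the checks, then $\tau(\vec\sigma)\ge e^{-25K/\sqrt\kappa}/(2240K)$ for some $\vec\sigma$ with entries in $\{1,\kappa\}$.
\item[(ii)] If the bias is at most $\delta$, then $|\tau(\vec\sigma)|\le(\kappa^3\delta)^K$ for all $\vec\sigma$ with entries in $[1,\kappa]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:series}, appending a sign cell with coefficients $\alpha_c,\tau_c$ multiplies the coupling by $\tau_c/G$, where $G$ is a scalar in $[\alpha_c,\kappa]$. This factor has modulus at most one, and it is at least $1/8$ for the pair $(\kappa,1)$. It remains to treat the $K$ gates.

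(i) Give the index $i$ the pair $(\kappa,1)$ if $y_i=1$ and $(1,\kappa)$ otherwise. Let $\lambda=(\kappa+1)/(\kappa-1)$, so that $1<\lambda\le1+4/\kappa\le3$. By Lemma~\ref{lem:series} and changes of sign, the three cells of the check $r$ have the effective form
\[
\tau_*\bigl(\mathcal T_3(\lambda)(u^2+v^2)-2\epsilon_ry_{i_1}y_{i_2}y_{i_3}uv\bigr),\qquad \tau_*=\frac{\kappa-1}{4(4\lambda^2-1)}\ge\frac1{140}.
\]
Let $\eta\le1/(4\kappa)$ be the fraction of violated checks. Averaging over $r$ shows that the gate has the effective form $\tau_g(\lambda_gu^2-2uv+\lambda_gv^2)$, where $\tau_g=(1-2\eta)\tau_*\ge1/280$ and $\lambda_g=\mathcal T_3(\lambda)/(1-2\eta)$. Since $\mathcal T_3(\lambda)-1=(\lambda-1)(2\lambda+1)^2$, we have
\[
1<\lambda_g\le(1+196/\kappa)(1+1/\kappa)\le1+295/\kappa .
\]
Hence $\lambda_g=\cosh\mu$ with $0<\mu\le25/\sqrt\kappa$. The claim follows from Lemma~\ref{lem:series} and $\mathcal U_{K-1}(\cosh\mu)\le Ke^{K\mu}$.

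(ii) Let $\alpha_i,\tau_i$ be the coefficients of $c_i$ in \eqref{eq:cell}. By Lemma~\ref{lem:series}, the coupling of the gate is
\[
\tau_g=\Ex_r\,\epsilon_r\frac{\tau_{i_1}\tau_{i_2}\tau_{i_3}}{\det G_r},\qquad
G_r=\begin{bmatrix}\alpha_{i_1}+\alpha_{i_2}&-\tau_{i_2}\\-\tau_{i_2}&\alpha_{i_2}+\alpha_{i_3}\end{bmatrix}.
\]
The determinant couples the three indices, and we separate them by a Gaussian integral. If $z\in\mathbb C^2$ has the density $\pi^{-2}e^{-|z|^2}$, then $1/\det G_r=\Ex_z\exp(-z^*(G_r-I)z)$. Moreover, $z^*(G_r-I)z=q_1(i_1)+q_2(i_2)+q_3(i_3)$, where
\[
q_1(i)=(\alpha_i-\tfrac12)|z_1|^2,\quad q_2(i)=(\alpha_i-\tfrac12)|z|^2-2\tau_i\operatorname{Re}(\bar z_1z_2),\quad q_3(i)=(\alpha_i-\tfrac12)|z_2|^2.
\]
These are non-negative, because $\alpha_i-\frac12\ge|\tau_i|$. For each $z$, the functions $\phi_l(i)=\tau_ie^{-q_l(i)}$ are thus bounded by $\kappa$, and
\[
|\tau_g|=\bigl|\Ex_z\Ex_r\,\epsilon_r\phi_1(i_1)\phi_2(i_2)\phi_3(i_3)\bigr|\le\kappa^3\delta .
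\]
The claim follows from Lemma~\ref{lem:series}, as $\det G\ge1$.
\end{proof}

\subsection{Trees of filters}\label{sec:tree}
Let $B,t\in\mathbb N$, and consider the tree of words $\omega$ of length $|\omega|\le t$ over an alphabet with $B$ letters. The root is the empty word $\emptyset$, the leaves are the words of length $t$, and $\omega^-$ is the parent of $\omega$. Let a formula $\psi_\omega$ be given for each $\omega\ne\emptyset$. We call $\omega$ \emph{open} if it is the root or $\psi_\omega$ is satisfiable, and \emph{closed} otherwise. We assume that all prefixes of an open word are open.

Apply Lemma~\ref{lem:parity} to each $\psi_\omega$. Let $R\ge2$ be such that each resulting system has at most $R$ checks and indices in $\{1,\dots,R\}$. For the rest of this section we assume that
\begin{equation}\label{eq:cond}
L\ge3\log_2\kappa,\qquad L^p\ge4\kappa,\qquad B\ge4tR^2,\qquad\kappa\le R,\qquad K:=\lceil\sqrt\kappa\log B\rceil\le R.
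\end{equation}
Let $Q^\omega$ be the filter of length $K$ for $\psi_\omega$. Parameters are shared within each level of the tree. The pair of the index $i$ depends only on $|\omega|$ and $i$, and the pair of the sign cell depends only on $|\omega|$ and the last letter of $\omega$. There is one further parameter $\sigma_0$. The number $s$ of parameters in use satisfies $3\le s\le2tR+2tB+1\le B^2$, and it does not depend on $\kappa$ or $K$.

By Lemmas~\ref{lem:parity} and~\ref{lem:filter}, the coupling $\tau_\omega$ of $Q^\omega$ satisfies
\begin{equation}\label{eq:tau}
\begin{aligned}
|\tau_\omega(\vec\sigma)|&\le2^{-KL}&&\text{for all $\vec\sigma\in S$, if $\omega$ is closed},\\
\tau_\omega(\vec\sigma)&\ge B^{-54}&&\text{for some $\vec\sigma\in S$, if $\omega$ is open}.
\end{aligned}
\end{equation}
Here we used $B\ge16$, which gives $K/\sqrt\kappa\le2\log B$ and $2240K\le B^4$.

The unknown $X$ consists of a scalar $X_\omega$ for each word and of the internal variables $W_\omega$ of each filter. Define
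\begin{equation}\label{eq:tree}
\mathcal Q_{\vec\sigma}(X)=\frac{\sigma_0}2X_\emptyset^2+\sum_{\omega\ne\emptyset}B^{-|\omega|}Q^\omega_{\vec\sigma}(X_{\omega^-},W_\omega,X_\omega)+\frac{\sigma_0}{2}B^{-t}\sum_{|\omega|=t}X_\omega^2,
\end{equation}
and let $X(\vec\sigma)$ be the minimiser of $\mathcal Q_{\vec\sigma}(X)-2X_\emptyset$. We use the norm
\[
\|X\|^2:=\mathcal Q_{\vec1}(X)=X_\emptyset^2+\sum_{\omega\neq\emptyset}B^{-|\omega|}\bigl(|W_\omega|^2+X_\omega^2\bigr),
\]
and denote by $e_\omega$ the unit vector in the direction of the coordinate $X_\omega$. Then $X(\vec1)=e_\emptyset$. From $\mathcal Q_{\vec1}\le\mathcal Q_{\vec\sigma}\le\kappa\mathcal Q_{\vec1}$ we obtain
\begin{equation}\label{eq:root}
\|X(\vec\sigma)\|^2\le\mathcal Q_{\vec\sigma}(X(\vec\sigma))=X_\emptyset(\vec\sigma)\in[1/\kappa,1].
\end{equation}

\begin{lemma}\label{lem:tree}
Let $\eps_0=\kappa2^{-KL}$.
\begin{enumerate}
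\item[(i)] If at most one word of each length is open, then all $X(\vec\sigma)$, $\vec\sigma\in S$, lie within distance $\eps_0$ of a fixed subspace of dimension at most $B^2$.
\item[(ii)] If $\omega$ is an open leaf, then for some $\varrho\ge B^{-57t}$ the vector $\varrho e_\omega$ is an average of vectors $\pm X(\vec\sigma)$ with $\vec\sigma\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\omega\ne\emptyset$, and let $Z_\omega$ be the part of $X$ that belongs to the proper descendants of $\omega$. Consider the terms of \eqref{eq:tree}, other than $Q^\omega$, that involve $X_\omega$ or $Z_\omega$. Their sum, multiplied by $B^{|\omega|}$, equals $\frac12X_\omega^2+B^{|\omega|}\|Z_\omega\|^2$ at $\vec\sigma=\vec1$. For any $\vec\sigma\in S$, its minimum over $Z_\omega$ is therefore $\varsigma X_\omega^2$ with $\varsigma\in[\frac12,\frac\kappa2]$. Adding the effective form of $Q^\omega$ and minimising over $X_\omega$ shows that the solution satisfies
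\begin{equation}\label{eq:rec}
X_\omega=\frac{\tau_\omega}{G_\omega}X_{\omega^-}\quad\text{with }G_\omega\in[1,\kappa],\qquad\text{and}\qquad\|Z_\omega\|^2\le\kappa B^{-|\omega|}X_\omega^2 .
\end{equation}

(i) Keep the coordinate $X_\emptyset$, and the coordinates $W_\omega,X_\omega$ of all children $\omega$ of open words. Their number is at most $1+tB(K(2R+1)+1)\le1+3tR^2B\le B^2$. The remaining coordinates form the disjoint parts $Z_\omega$, where $\omega$ is a closed child of an open word. By \eqref{eq:tau}, \eqref{eq:rec} and \eqref{eq:root}, their total squared norm is at most
\[
\kappa4^{-KL}\sum_{\omega'\text{ open}}B\cdot B^{-|\omega'|-1}X_{\omega'}^2\le\kappa4^{-KL}\le\eps_0^2 .
\]

(ii) Different levels use different parameters. Hence one $\vec\sigma\in S$ gives the lower bound in \eqref{eq:tau} for all non-empty prefixes of $\omega$ simultaneously. By \eqref{eq:root} and \eqref{eq:rec},
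\[
\varrho:=B^{-t/2}X_\omega(\vec\sigma)\ge B^{-t/2}\kappa^{-1}(B^{-54}/\kappa)^t\ge B^{-57t}.
\]
Choose a sign $g(l,k)$ for each level $l$ and letter $k$. Let $\vec\sigma^g$ be obtained from $\vec\sigma$ by exchanging the two parameters of the corresponding sign cells whenever $g(l,k)=-1$. By \eqref{eq:cell}, $X(\vec\sigma^g)$ is obtained from $X(\vec\sigma)$ by multiplying each $X_{\omega'}$ by $\prod_{l\le|\omega'|}g(l,\omega'_l)$ and each $W_{\omega'}$ by $\prod_{l<|\omega'|}g(l,\omega'_l)$. The monomial $\prod_{l\le t}g(l,\omega_l)$ occurs only for the coordinate $X_\omega$. Therefore the average of $\prod_{l\le t}g(l,\omega_l)\,X(\vec\sigma^g)$ over all $g$ is $\varrho e_\omega$.
\end{proof}

\subsection{Realisation as a diffusion problem}
\begin{lemma}\label{lem:fem}
In time polynomial in $B^t$ and $1/\eps_0$, one can construct a voxel problem with the same $s$ parameters, and a linear isometry $J$ into $V_{FE}$ with a rational matrix, such that
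\[
\|\vec x(\vec\sigma)-JX(\vec\sigma)\|\le\eps_0\qquad\text{for all }\vec\sigma\in S.
\]
\end{lemma}
\begin{proof}
\emph{The network.} In this proof, $X_k$ denotes any scalar coordinate of $X$. The form \eqref{eq:tree} is a sum of terms $\sigma_i(X_k-\epsilon X_l)^2/\nu$, where $\epsilon=\pm1$ and $\nu\le8RB^t$ is a positive integer. The terms containing $\sigma_0$ have $k=l$ and $\epsilon=-1$, and the other terms have $k\neq l$. Define a graph with vertices $(k,\pm)$. For each term, join $(k,+)$ to $(l,\epsilon)$ and $(k,-)$ to $(l,-\epsilon)$ by edges of conductance $\sigma_i/(2\nu)$. The graph has no loops. It is connected, since every cell contributes both signs.

Give the vertex $(k,\pm)$ the potential $X_\emptyset\pm X_k$. The energy of these potentials is $\mathcal Q_{\vec\sigma}(X)$, and the net current leaving $(k,\pm)$ is $\pm\frac14\partial\mathcal Q_{\vec\sigma}/\partial X_k$. For $X=X(\vec\sigma)$, this current is $\pm\frac12$ at $(\emptyset,\pm)$ and zero at all other vertices. By \eqref{eq:root}, the current $I_e$ in any edge satisfies $I_e^2\le\kappa$.

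\emph{The domain.} Number the vertices and the edges consecutively, and let $H$ be the number of edges. Let $\Lambda$ be a positive integer, to be chosen below. The vertex number $k$ is represented by the \emph{bar} $[0,2H+1]\times[2k,2k+1]\times[0,1]$. The edge number $e$, with end points $k<l$ and conductance $\sigma_i/(2\nu)$, is represented by two \emph{columns} and a \emph{bridge},
\begin{gather*}
[2e,2e+1]\times[2k',2k'+1]\times[1,1+\Lambda\nu]\quad\text{for }k'\in\{k,l\},\\
[2e,2e+1]\times[2k,2l+1]\times[1+\Lambda\nu,2+\Lambda\nu],
\end{gather*}
all with conductivity $\sigma_i$. The only contacts between these boxes are at the two end faces of each column. The bars have conductivity $\sigma_0$. Let $\Gamma_D$ be one bottom face of the bar of $(\emptyset,-)$. Let $f$ be constant with integral $\frac12$ on the bar of $(\emptyset,+)$, and zero elsewhere.

For any $X$, define $U_X\in V_{FE}$ as follows. On each bar, it is $\Lambda$ times the potential of the vertex. On each bridge, it is the mean of the values on the two corresponding bars. Along each column, it is affine. Then $a_{\vec\sigma}(U_X,U_X)=\Lambda\mathcal Q_{\vec\sigma}(X)$, so that $JX=U_X/\sqrt\Lambda$ is an isometry.

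\emph{The error.} Let $X=X(\vec\sigma)$ and $v\in V_{FE}$. The gradient of $U_X$ vanishes outside the columns. Each column contributes to $a_{\vec\sigma}(U_X,v)$ the current $\pm I_e$ times the difference of the means of $v$ over its two end faces. Thus the residual $\int_\Omega fv-a_{\vec\sigma}(U_X,v)$ is a linear combination of means of $v$, each taken over a unit face of a bar or bridge, or over a whole bar. We may add a multiple of the mean over $\Gamma_D$, which is zero. By the balance of currents, the coefficients belonging to each bar and each bridge then sum to zero.

Every bar and bridge is a row of $O(H)$ unit cubes. By the trace and Poincar\'e inequalities on a cube, any two of its means differ by $O(H)\|\nabla v\|_{L^2}$. The residual is therefore at most $D\|\nabla v\|_{L^2}$, where $D=C_0\kappa H^2$ and $C_0$ is an absolute constant. In particular, $D$ is independent of $\Lambda$. Choosing $v=u_{\vec\sigma}-U_X$ gives
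\[
\|\nabla(u_{\vec\sigma}-U_{X(\vec\sigma)})\|_{L^2}\le D .
\]
For $\vec\sigma=\vec1$ this shows that $c=\|\nabla u_{\vec1}\|_{L^2}$ satisfies $|c-\sqrt\Lambda|\le D$. Choose $\sqrt\Lambda=\lceil4D/\eps_0\rceil$. As $\eps_0\le1$, we have $c\ge\sqrt\Lambda/2$. Together with $\|X(\vec\sigma)\|\le1$, this gives $\|\vec x(\vec\sigma)-JX(\vec\sigma)\|\le2D/c\le\eps_0$.
\end{proof}

\begin{remark}
The error estimate holds for every conforming space that contains $V_{FE}$, including the whole energy space. The construction is thus not an effect of a coarse mesh.
\end{remark}

For a subspace $V\subset V_{FE}$, let $\mathcal L(V)$ be the set of leaves $\omega$ with $\|P_VJe_\omega\|^2\ge\frac12$. It can be computed in polynomial time from a rational basis of $V$. Since the vectors $Je_\omega$ are orthonormal,
\begin{equation}\label{eq:list}
|\mathcal L(V)|\le2\dim V .
\end{equation}
The next lemma collects the properties of the construction.

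\begin{lemma}\label{lem:summary}
Assume \eqref{eq:cond}, and let $n=B^2$ and $\eps=2\kappa2^{-KL}$. The voxel problem of Lemma~\ref{lem:fem} has the following properties.
\begin{enumerate}
\item[(i)] If at most one word of each length is open, then $d_n\le\eps$.
\item[(ii)] If $\eps\le B^{-58t}$ and $E(V)\le B^{-58t}$, then $\mathcal L(V)$ contains every open leaf.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemmas~\ref{lem:tree}(i) and~\ref{lem:fem}. For an open leaf $\omega$, Lemmas~\ref{lem:tree}(ii) and~\ref{lem:fem} give $\dist(Je_\omega,V)\le(E(V)+\eps_0)B^{57t}\le2B^{-t}\le\frac18$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, we show that a good off-line stage can be used to find satisfying assignments.

\begin{definition}\label{def:exp}
Let $a\in\mathbb N$, and let $\kappa$ and $\theta$ be given functions of $s$. Consider a randomised algorithm whose input is a voxel problem with $s\ge3$ materials, an integer $n\geq 1$, and a rational $\eps\in(0,1)$. It is \emph{efficient} if its running time is polynomial in the length of the input and in $1/\eps$. It \emph{has exponent $\theta$ with overhead $a$} if, whenever $d_n\le\eps$, it returns with probability at least $2/3$ a subspace satisfying \eqref{eq:goal}.
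\end{definition}

\begin{theorem}\label{thm:main}
Let $a\in\mathbb N$.
\begin{enumerate}
\item[(i)] Fix an integer $\kappa\ge2$ and $\theta\in(0,1]$. If an efficient algorithm has exponent $\theta$ with overhead $a$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] Fix $\beta\in(0,1)$ and $q\ge0$. Let $\kappa=\kappa(s)$ be an integer, computable in time polynomial in $s$, with $2\le\kappa(s)\le2+(\log s)^q$. If an efficient algorithm has exponent
\[
\theta=\frac1{\sqrt\kappa\,(\log s)^{1-\beta}}
\]
with overhead $a$, then satisfiability can be decided in randomised quasi-polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
By (VV), it is enough to find, with probability at least $1/2$, the satisfying assignment $z^*$ of a formula $\varphi$ that has exactly one. Any output can be verified, so the error is one-sided. Let $m$ be the size of $\varphi$, which we may assume to be large.

\emph{Choice of constants.} Let $t=4a+2$. In case (i), take $\gamma=\frac12$, $p=1$ and a fixed integer $L\ge\max\{4\kappa,90t/\theta\}$. In case (ii), we may decrease $\beta$ so that it is rational, and we take $\gamma=\beta/2$, $p=2q+1$ and $L=\lceil(\log m)^{1/\gamma}\rceil$.

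The formulas $\psi_\omega$ used below have size at most $m^c$ for an absolute constant $c$. Let $R\ge m$ be the resulting size bound from Lemma~\ref{lem:parity}, so that $\log R=O(L^{1+\gamma}\log m)$. Let $B$ be the least power of two with $B\ge4tR^2$, and let $M=B^t$ be the number of leaves. The parity systems determine $s\le B^2$, and hence $\kappa$, $\theta$ and $K$.

We claim that, for large $m$, the conditions \eqref{eq:cond} hold, $\log_2M\le m$, and
\begin{equation}\label{eq:key}
\theta\sqrt\kappa\,L\ge90t .
\end{equation}
In case (i) this is immediate, as $K=O(\log m)$. In case (ii) we have $\log m\le L^\gamma$, so that $\log s\le2\log B=O(L^{1+\beta})$ and $\kappa=O(L^{2q})$. Thus $K$ and $\log M$ are polylogarithmic in $m$, and \eqref{eq:cond} holds. Moreover, $\theta\sqrt\kappa L=L/(\log s)^{1-\beta}$ is at least a constant multiple of $L^{\beta^2}$, which tends to infinity. This proves the claim.

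The numbers $M$ and $2^{KL}$ are polynomial in $m$ in case (i) and quasi-polynomial in case (ii). The same is therefore true for the time needed to construct the voxel problem and to run the algorithm on it.

Let $n$ and $\eps$ be as in Lemma~\ref{lem:summary}. We have $ns\le B^4$, $2\kappa\le B$, $\theta\le1$ and $K\ge\sqrt\kappa\log B$. Hence \eqref{eq:key} gives $\eps<1$ and
\begin{equation}\label{eq:small}
\eps\le(ns)^a\eps^\theta\le B^{4a+1}2^{-\theta KL}\le B^{\,t-90t\log2}\le B^{-58t}.
\end{equation}

\emph{A short list for a hash value.} Identify the leaves with $\F_2^{\log_2M}$. Let $h$ be a linear map from $\F_2^i$ to this space, and write $z_{\le i}$ for the first $i$ bits of $z$. Let $\psi_\omega$ be a formula that is satisfiable if and only if $\varphi$ has a satisfying assignment $z$ such that $\omega$ is a prefix of $h(z_{\le i})$. Since $\log_2M\le m$, such a formula of size at most $m^c$ can be written down in polynomial time. The open words are exactly the prefixes of $h(z^*_{\le i})$, so that $d_n\le\eps$ by Lemma~\ref{lem:summary}(i).

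Run the algorithm $m$ times on this problem. Let $\mathcal L$ be the union of the sets $\mathcal L(V)$ over those outputs $V$ that have dimension at most $(ns)^a$. By \eqref{eq:list},
\[
|\mathcal L|\le2mB^{4a}\le2B^{t-1}\le M/16 .
\]
By \eqref{eq:small} and Lemma~\ref{lem:summary}(ii), $h(z^*_{\le i})\in\mathcal L$ with probability at least $1-3^{-m}$.

\emph{Recovery of the assignment.} The idea of recovering a unique assignment from short lists is due to Sivakumar \cite{Siv}. We use an elementary variant based on hashing. We construct sets $\mathcal Z_i\subset\F_2^i$ that have at most $M$ elements and contain $z^*_{\le i}$, starting from the set that contains only the empty word.

Let $\mathcal Z=\mathcal Z_{i-1}\times\F_2$, so that $|\mathcal Z|\le2M$. If $|\mathcal Z|\le M$, put $\mathcal Z_i=\mathcal Z$. Otherwise, draw a linear map $h$ uniformly at random, and let $n_\omega$ be the number of elements of $\mathcal Z$ that it maps to the leaf $\omega$. Two distinct points have the same image with probability $1/M$. Therefore
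\[
\Ex\sum_\omega n_\omega^2\le|\mathcal Z|+|\mathcal Z|^2/M\le2|\mathcal Z|^2/M .
\]
With probability at least $1-2^{-m}$, one of $m$ independent draws satisfies $\sum_\omega n_\omega^2\le4|\mathcal Z|^2/M$. Compute $\mathcal L$ for this $h$, and put $\mathcal Z_i=\{z\in\mathcal Z:h(z)\in\mathcal L\}$. By the Cauchy--Schwarz inequality,
\[
|\mathcal Z_i|=\sum_{\omega\in\mathcal L}n_\omega\le\Bigl(\frac M{16}\cdot\frac{4|\mathcal Z|^2}M\Bigr)^{1/2}=\frac{|\mathcal Z|}2\le M .
\]
After at most $m$ steps we have a set of at most $M$ assignments. It contains $z^*$ with probability at least $1-m(2^{-m}+3^{-m})$, and we find $z^*$ by testing each of them.
\end{proof}

\begin{corollary}\label{cor:greedy}
Fix an integer $\kappa\ge2$ and $a\in\mathbb N$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomised polynomial time algorithm that, for every voxel problem and every $n$, carries out $2n$ steps of the weak greedy method over $S$ with a constant $\gamma\ge(ns)^{-a}$.
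\end{corollary}
\begin{proof}
By \cite{DPW}, the resulting subspace would satisfy $E(V)\le\gamma^{-1}\sqrt{2d_n}$. The algorithm would thus have exponent $\frac12$ with overhead $a+1$.
\end{proof}

The same construction shows that the size of the width is hard to estimate.

\begin{theorem}\label{thm:width}
Fix an integer $\kappa\ge2$, $\theta\in(0,1]$ and $a\in\mathbb N$. Given a voxel problem, $n$ and $\eps$, it is NP-hard to distinguish between the two cases
\[
d_n\le\eps\qquad\text{and}\qquad d_{(ns)^a}>(ns)^a\eps^\theta .
\]
\end{theorem}
\begin{proof}
Given any formula $\varphi$, use the constants of case (i) above and put $\psi_\omega=\varphi$ for all $\omega$. If $\varphi$ is unsatisfiable, only the root is open, and $d_n\le\eps$. If $\varphi$ is satisfiable, all leaves are open. By \eqref{eq:small}, Lemma~\ref{lem:summary}(ii) and \eqref{eq:list}, any $V$ with $E(V)\le(ns)^a\eps^\theta$ then has dimension at least $M/2>(ns)^a$.
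\end{proof}

\section{Computational considerations}\label{sec:comp}

In this section, we show that the exponent in Theorem~\ref{thm:main}(ii) is nearly attained, for every system \eqref{eq:sys}. The method is given in Algorithm~\ref{alg:ck}. It is the proper orthogonal decomposition of CG iterates at random, well conditioned parameters. Each iterate lies in a Krylov subspace of order $j$, and hence the output is a subspace of the space $CK_j$ of \cite{AH}.

\begin{algorithm}[H]
\caption{}\label{alg:ck}
\begin{algorithmic}[1]
\Function{SampledCK}{$\{A_i\}_{i=1}^s,\vec b,n,\eps,k$}
\State Set $\ell=16nk$ and $j=\lceil\log_5(2/\eps)\rceil$
\For{$l=1,\dots,\ell$}
\State Draw $\vec\sigma_l$ uniformly from $[1,2]^s$
\State Let $\tilde{\vec x}_l$ be the $j$th CG iterate for $A(\vec\sigma_l)\vec x=\vec b$, started from zero
\EndFor
\State \Return the range $V$ of a best rank $n$ approximation of $[\tilde{\vec x}_1\ \cdots\ \tilde{\vec x}_\ell]$, computed by SVD
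\EndFunction
\end{algorithmic}
\end{algorithm}

The analysis uses a classical two-constants estimate, the ray argument of Brudnyi and Ganzburg \cite{BG}, and an exchange argument for leverage scores as in \cite{CLMMPS}.

\begin{lemma}\label{lem:disc}
Let $g$ be holomorphic with $|g|\le1$ in the open unit disc. Let $\eta\in(0,1]$, and assume that $|g|\le\eta$ on a compact set $T\subset[-\frac12,\frac12]$ of length $\lambda>0$. Then $|g(\zeta)|\le\eta^{(1-|\zeta|)/(3\log(3e/\lambda))}$ for $|\zeta|<1$.
\end{lemma}
\begin{proof}
The function
\[
\Phi(\zeta)=\frac1\lambda\int_T\log\Bigl|\frac{1-y\zeta}{\zeta-y}\Bigr|\,dy
\]
is continuous on the closed disc, harmonic off $T$, and zero on the unit circle. We have $|1-y\zeta|\le\frac32$ and $\int_T\log|\zeta-y|^{-1}dy\le\lambda\log(2e/\lambda)$, so that $\Phi\le\log(3e/\lambda)$. Also $|\zeta-y|/|1-y\zeta|\le(2|\zeta|+1)/(2+|\zeta|)\le1-(1-|\zeta|)/3$, so that $\Phi(\zeta)\ge(1-|\zeta|)/3$. The maximum principle for subharmonic functions gives $\log|g|\le\Phi\log\eta/\log(3e/\lambda)$.
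\end{proof}

\begin{lemma}\label{lem:prop}
Let $\eta>0$, and assume that $\dist(\vec x(\vec\sigma),V)\le2\eta$ on a subset of $[1,2]^s$ of volume at least $\frac12$. Then
\[
E(V)\le2\eta^{\theta_*},\qquad\text{where}\qquad\theta_*=\frac1{102\sqrt\kappa\,\log(6es)} .
\]
\end{lemma}
\begin{proof}
We may assume that $\eta\le1$. Let $\vec w$ be a unit vector orthogonal to $V$, and let $F(\vec\sigma)=\vec w^TA(\vec\sigma)^{-1}\vec b$. This function is holomorphic when all $\operatorname{Re}\sigma_i>0$, and there $|F(\vec\sigma)|\le1/\min_i\operatorname{Re}\sigma_i$.

First, let $\vec\sigma$ be an interior point of $[1,2]^s$. By polar coordinates centred at $\vec\sigma$, there is a boundary point $\vec\sigma+\vec h$ such that the set $T'=\{y\in[0,1]:|F(\vec\sigma+y\vec h)|\le2\eta\}$ satisfies $s\int_{T'}y^{s-1}dy\ge\frac12$. Hence $T'$ has length at least $1/(2s)$. Let $g(\zeta)=\frac12F(\vec\sigma+(\zeta+\frac12)\vec h)$. For $|\zeta|<1$, the $i$th argument of $F$ has real part at least $1+|h_i|/2-|h_i|\ge\frac12$, so that $|g|\le1$. Lemma~\ref{lem:disc} at $\zeta=-\frac12$ and continuity give
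\[
|F|\le2\eta_1\quad\text{on }[1,2]^s,\qquad\text{where }\eta_1=\eta^{1/(6\log(6es))}.
\]

Next, let $\vec\sigma\in S$. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $r=(1+\rho)/2$, and
\[
z_i=\frac{\sigma_i-\sqrt\kappa}{\sigma_i+\sqrt\kappa}\in[-\rho,\rho],\qquad\hat\sigma_i(\zeta)=\sqrt2\,\frac{r+\zeta z_i}{r-\zeta z_i},\qquad g(\zeta)=\frac{F(\hat{\vec\sigma}(\zeta))}{\sqrt{2\kappa}} .
\]
For $|\zeta|<1$ we have $\operatorname{Re}\hat\sigma_i\ge\sqrt2(r-\rho)/(r+\rho)\ge1/\sqrt{2\kappa}$, so that $|g|\le1$. For $\zeta\in[-\frac16,\frac16]$ we have $\hat\sigma_i\in[5\sqrt2/7,7\sqrt2/5]\subset[1,2]$, so that $|g|\le\eta_1$. Finally, $\hat{\vec\sigma}(r)=\sqrt{2/\kappa}\,\vec\sigma$, and homogeneity gives $g(r)=F(\vec\sigma)/2$. Since $1-r=1/(\sqrt\kappa+1)$ and $3(\sqrt\kappa+1)\log(9e)\le17\sqrt\kappa$, Lemma~\ref{lem:disc} gives $|F(\vec\sigma)|\le2\eta_1^{1/(17\sqrt\kappa)}=2\eta^{\theta_*}$.
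\end{proof}

\begin{theorem}\label{thm:upper}
Consider any system \eqref{eq:sys}. Let $n,k\in\mathbb N$ and $\eps\in(0,1)$, and assume that $d_n\le\eps$. With probability at least $1-2^{-k}$, Algorithm~\ref{alg:ck} returns a subspace with
\[
\dim V\le n\qquad\text{and}\qquad E(V)\le2\bigl(8\sqrt{nk}\,\eps\bigr)^{\theta_*}.
\]
\end{theorem}
\begin{proof}
Let $\vec x_l=\vec x(\vec\sigma_l)$. The spectrum of $A(\vec\sigma_l)$ lies in $[1,2]$, so the CG error estimate gives $\|\vec x_l-\tilde{\vec x}_l\|\le2\cdot5^{-j}\le\eps$. The iterates are thus within $2\eps$ of an optimal $n$-dimensional subspace, and $\sum_l\dist(\tilde{\vec x}_l,V)^2\le4\ell\eps^2$ by the optimality of the SVD. Hence
\begin{equation}\label{eq:pod}
\sum_{l=1}^\ell(\vec w^T\vec x_l)^2\le9\ell\eps^2\qquad\text{for every unit vector }\vec w\perp V.
\end{equation}

Split the samples into $k$ batches of size $16n$, and consider the first batch. Put
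\[
\lambda=(16n+1)\eps^2,\qquad G=\lambda I+\sum_{l=1}^{16n}\vec x_l\vec x_l^T,\qquad h(\vec\sigma)=\vec x(\vec\sigma)^TG^{-1}\vec x(\vec\sigma).
\]
Let $\vec x_0=\vec x(\vec\sigma_0)$ be one more independent sample, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_{l=0}^{16n}\vec x_l\vec x_l^T$. Since $d_n\le\eps$, we have $\sum_{i>n}\mu_i\le\lambda$. Therefore
\[
\sum_{l=0}^{16n}\vec x_l^T(G+\vec x_0\vec x_0^T)^{-1}\vec x_l=\sum_i\frac{\mu_i}{\mu_i+\lambda}\le n+1 .
\]
All terms on the left have the same expectation, and the term $l=0$ equals $h(\vec\sigma_0)/(1+h(\vec\sigma_0))$. Its expectation is thus at most $(n+1)/(16n+1)\le\frac18$, and $h(\vec\sigma_0)>1$ has probability at most $\frac14$. By Markov's inequality, with probability at least $\frac12$ the batch is such that $h\le1$ on a subset of $[1,2]^s$ of volume at least $\frac12$. With probability at least $1-2^{-k}$, this happens for one of the batches.

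On that subset, the Cauchy--Schwarz inequality and \eqref{eq:pod} give
\[
(\vec w^T\vec x(\vec\sigma))^2\le h(\vec\sigma)\,\vec w^TG\vec w\le\lambda+9\ell\eps^2\le16\ell\eps^2
\]
for every unit vector $\vec w\perp V$. Applying Lemma~\ref{lem:prop} with $\eta=2\sqrt\ell\,\eps$ completes the proof.
\end{proof}

\begin{remark}
The theorem is stated in exact arithmetic, but its proof leaves room for rounding. It only needs $\|\vec x_l-\tilde{\vec x}_l\|\le\eps$ and $\sum_l\dist(\tilde{\vec x}_l,V)^2\le5\ell\eps^2$, and both can be ensured with polynomially many bits. With $k=2$ we obtain an efficient algorithm, in the sense of Definition~\ref{def:exp}, that has exponent $\theta_*$ with overhead $1$.
\end{remark}

\section{Conclusions}\label{sec:con}

We have compared efficiently computable reduced bases with optimal ones when the number of parameters is part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient off-line stage is guaranteed to reach a fixed power of the Kolmogorov width, even for scalar diffusion with contrast two. If satisfiability has no randomised quasi-polynomial algorithm and $\kappa$ is at most polylogarithmic in $s$, the best attainable exponent is $1/(\sqrt\kappa\log s)$ up to a factor $(\log s)^{o(1)}$. The factor $\sqrt\kappa\log s$ that appears in the error analysis of compound Krylov methods is therefore, up to this small gap, a property of the problem.

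Several questions remain open. We do not know whether the gap $(\log s)^{o(1)}$ can be closed, or what the best exponent is for larger contrasts. Our hard domains are also very different from checkerboards, and it would be useful to know which geometric assumptions make the off-line stage tractable.

\begin{thebibliography}{99}
\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.}, 54:317--331, 1997.
\bibitem{AH} A.~Autio and A.~Hannukainen. Compound Krylov subspace methods for parametric linear systems. arXiv:2109.12206, 2021.
\bibitem{BC} M.~Bachmayr and A.~Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. \emph{Math. Comp.}, 86:701--724, 2017.
\bibitem{BCDDPW} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.}, 43:1457--1472, 2011.
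\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7:345--356, 1973.
\bibitem{CDDN} A.~Cohen, W.~Dahmen, R.~DeVore, and J.~Nichols. Reduced basis greedy selection using random training sets. \emph{ESAIM Math. Model. Numer. Anal.}, 54:1509--1524, 2020.
\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.
\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 37:455--466, 2013.
\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{Proc. STOC}, 2014. arXiv:1305.1979.
\bibitem{Has} J.~H\aa stad. Some optimal inapproximability results. \emph{J. ACM}, 48:798--859, 2001.
\bibitem{HV} J.~H\aa stad and S.~Venkatesh. On the advantage over a random assignment. \emph{Random Structures Algorithms}, 25:117--149, 2004.
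\bibitem{HHC} J.~Hor\'a\v{c}ek, M.~Hlad\'ik, and M.~\v{C}ern\'y. Interval linear algebra and computational complexity. arXiv:1602.00349, 2016.
\bibitem{IS} I.~C.~F. Ipsen and A.~K. Saibaba. Many (most?) column subset selection criteria are NP hard for a few columns. arXiv:2511.02740, 2025.
\bibitem{KP} S.~Khot and A.~K. Ponnuswami. Better inapproximability results for MaxClique, Chromatic Number and Min-3Lin-Deletion. In \emph{Proc. ICALP}, 2006.
\bibitem{LZZ} Y.~Li, L.~T. Zikatanov, and C.~Zuo. Reduced Krylov basis methods for parametric partial differential equations. arXiv:2405.07139, 2024.
\bibitem{Nes} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Rao} A.~Rao. Parallel repetition in projection games and a concentration bound. \emph{SIAM J. Comput.}, 40:1871--1891, 2011.
\bibitem{Siv} D.~Sivakumar. On membership comparable sets. \emph{J. Comput. System Sci.}, 59:270--280, 1999.
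\bibitem{VV} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47:85--93, 1986.
\end{thebibliography}

\end{document}
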